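\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\what}{\widehat{w}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\wdag}{w^\dagger}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Early stopping for convex regularization\\ beyond worst case noise}
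\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matet, Rosasco, Villa and V\~u bounded the recovery error of dual gradient descent and of its
acceleration, for a strongly convex regularizer, in terms of the norm of the noise. For the same
iterations, we replace this norm by a smaller quantity, which discounts the noise outside the leading
singular directions of the operator. For compact operators that are sufficiently underdetermined or
act on an infinite dimensional space, the new bound is sharp up to an absolute constant, for every
noise vector and every iteration. We then determine the minimax risk under white noise and show that
early stopping attains it. For sparsity inducing regularizers we obtain the rates of the Lasso, with
acceleration and without an irrepresentable condition.
\end{abstract}

{\bf Keywords:} iterative regularization, early stopping, acceleration, duality, white noise, minimax
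rates, sparsity

{\bf Mathematics Subject Classifications (2020)}: 65J20, 62G05, 90C25

\section{Introduction}

A linear inverse problem can be regularized by running an optimization method on the noisy data and
interrupting it. One run then replaces a family of penalized problems. Matet, Rosasco, Villa and V\~u
\cite{MRVV} analyzed this approach for an arbitrary strongly convex regularizer. Under a source
condition and with noise of norm at most $\delta$, they obtained an error $O(\delta^{1/2})$ after
$O(\delta^{-1})$ steps of dual gradient descent, or $O(\delta^{-1/2})$ steps of its accelerated
version. Later work has covered other source conditions, stopping rules, data terms and algorithms
\cite{CGRV,Jin22,Jin24,MBR,MMRV}, again measuring the noise by its size in the data space.

For random noise this loses a great deal. In regression with $n$ observations and a fixed noise
variance, $\delta$ does not decrease with $n$ once the design is normalized, so these bounds do not even
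give consistency. For white noise, $\delta$ is infinite. When the regularizer is the squared norm, the
iterates are spectral filters, and one reads off that most of the noise never reaches them
\cite{BHMR,PR}. With a general regularizer, every step applies a nonlinear map that mixes the singular
directions, and this argument is not available.

The question we address is which part of the noise actually affects the iterates. We keep the two
algorithms of \cite{MRVV} unchanged, and prove their error bound with $\delta$ replaced by the
\emph{effective noise level}
\[
\delta_t=\norm{(X^TX+\lambda_tI)^{-1/2}X^T\xi}\le\norm{\xi}.
\]
Here $X$ is the operator, $\xi$ is the noise, and $\lambda_t$ is of order $1/t$ without acceleration
and $1/t^2$ with it. A matching lower bound shows that this is the right quantity for the class of
strongly convex regularizers. Under white noise it leads to minimax optimal recovery, and acceleration
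costs nothing in the rate.

We also answer the question, raised in \cite[Section~4]{MRVV}, of whether sparsity inducing
regularizers allow better results. For the elastic net, the relevant noise level is
$\norm{X^T\xi}_\infty$ and the error is linear in it. Finally, without any source condition, we bound
the expected error of the iterations by that of Tikhonov regularization on the same problem.

Section~\ref{sec:ps} fixes the setting and Section~\ref{sec:alg} recalls the algorithms.
Section~\ref{sec:main} contains the results, a comparison with earlier work and an outline of the
argument. Section~\ref{sec:app} treats four applications. The theorems are proved in the supplementary
material.

\section{Problem setting}
\label{sec:ps}

Let $X\colon\HH\to\GG$ be a bounded linear operator between real Hilbert spaces, with adjoint $X^T$.
We observe
\[
\yhat=X\wdag+\xi
\]
and wish to recover $\wdag$. Prior information is encoded by
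\begin{equation}\label{e:R}
R=F+\frac\alpha2\norm{\cdot}^2,
\end{equation}
where $\alpha>0$, $F$ is proper, convex and lower semicontinuous, and $R(\wdag)<+\infty$. The assumption
in \cite{MRVV} is the source condition
\begin{equation}\label{e:sc}
-X^Tv^\dagger\in\partial R(\wdag)\quad\text{for some }v^\dagger\in\GG .
\end{equation}
It implies that $\wdag$ minimizes $R$ subject to $Xw=X\wdag$ and that $v^\dagger$ solves the dual
problem. We write $\mathcal W(R,\rho)$ for the set of all $\wdag$ satisfying \eqref{e:sc} with
$\norm{v^\dagger}\le\rho$. Condition \eqref{e:sc} is assumed only where stated.

The primal iterates below depend on the noise only through
\[
\zeta=X^T\xi .
\]
Our upper bounds require only that $\zeta\in\HH$. They therefore cover white noise on an infinite
dimensional $\GG$ when $X$ is Hilbert--Schmidt. In that case the dual recursions are read after
multiplication by $X^T$.

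For $\lambda>0$ and $q\in\HH$, define
\begin{equation}\label{e:norm}
|q|_\lambda^2=\ip{q}{(X^TX+\lambda I)^{-1}q}
=\min_{c\in\GG}\big\{\norm{c}^2+\lambda^{-1}\norm{q-X^Tc}^2\big\}.
\end{equation}
The minimum is attained at $c=X(X^TX+\lambda I)^{-1}q$. In particular $|X^Tc|_\lambda\le\norm c$ for every
$c\in\GG$.

The lower bounds concern operators such that
\begin{equation}\label{e:ill}
X\neq0\text{ is compact,}\qquad\text{and}\qquad \dim\HH=\infty\ \text{ or }\ \dim\HH\ge2\rank X .
\end{equation}
This includes every nonzero $n\times p$ matrix with $p\ge2n$.

\medskip
\noindent{\bf Notation.} If $X$ is compact, $s_1\ge s_2\ge\cdots$ are its singular values, completed by
zeros, and $Xe_j=s_jf_j$ is a singular system. The effective dimension is
$\mathcal N(\lambda)=\sum_js_j^2/(s_j^2+\lambda)$. For $q\in\partial R(w)$, the Bregman distance is
$D^q(\wdag,w)=R(\wdag)-R(w)-\ip{q}{\wdag-w}$. It is at least $\frac\alpha2\norm{w-\wdag}^2$.

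\section{Iterative regularization algorithms}
\label{sec:alg}

Fix $L>0$ with $L\ge\norm X$ and let $\gamma=\alpha/L^2$. The choice in \cite{MRVV} is $L=\norm X$. The two
methods are gradient descent and Nesterov's method \cite{BT,Nes} for the dual of
$\min\{R(w):Xw=\yhat\}$, both started at the origin.

\begin{center}\small
\begin{tabular}[t]{l}
\hline
{\bf Dual Gradient Descent (DGD)}\\
\hline\\[-1.5ex]
Let $\vhat_0=0$. For $t=0,1,\ldots$\\[0.5ex]
\quad$\what_t=\rhat_t=\prox_{\alpha^{-1}F}(-\alpha^{-1}X^T\vhat_t)$\\
\quad$\vhat_{t+1}=\zhat_t=\vhat_t+\gamma(X\rhat_t-\yhat)$\\[0.5ex]
\hline
\end{tabular}
\quad
\begin{tabular}[t]{l}
\hline
{\bf Accelerated Dual Gradient Descent (ADGD)}\\
\hline\\[-1.5ex]
Let $\vhat_0=\zhat_{-1}=0$ and $\theta_0=1$. For $t=0,1,\ldots$\\[0.5ex]
\quad$\rhat_t=\prox_{\alpha^{-1}F}(-\alpha^{-1}X^T\vhat_t)$\\
\quad$\zhat_t=\vhat_t+\gamma(X\rhat_t-\yhat)$\\
\quad$\what_t=\prox_{\alpha^{-1}F}(-\alpha^{-1}X^T\zhat_t)$\\
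\quad$\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$\\
\quad$\vhat_{t+1}=\zhat_t+\frac{\theta_t-1}{\theta_{t+1}}(\zhat_t-\zhat_{t-1})$\\[0.8ex]
\hline
\end{tabular}
\end{center}

Since $\theta_t+\frac12\le\theta_{t+1}\le\theta_t+1$, we have $(t+2)/2\le\theta_t\le t+1$. Also
$\theta_{t+1}^2-\theta_{t+1}=\theta_t^2$. To treat both methods together, we introduce weights $a_t$, their
sums $A_t=\sum_{k=0}^ta_k$, and a spectral threshold $\lambda_t$:
\[
\begin{array}{llll}
\text{DGD:}& a_t=\gamma,& A_t=\gamma(t+1),&\lambda_t=L^2/(t+1),\\[0.5ex]
\text{ADGD:}& a_t=\gamma\theta_t,& A_t=\gamma\theta_t^2,&\lambda_t=L^2/(t+1)^2 .
\end{array}
\]
In both cases $A_t\le\alpha/\lambda_t$. The averaged iterate is $\uhat_t=A_t^{-1}\sum_{k=0}^ta_k\rhat_k$.

\begin{remark}[The linear case]
For $F=0$, DGD is the Landweber iteration and ADGD is its Nesterov acceleration. After $t$ steps they
have essentially inverted $X$ on the singular directions with $s_j^2\gg\lambda_t$, and hardly touched those
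with $s_j^2\ll\lambda_t$. The norm $|X^T\xi|_{\lambda_t}$ weights the noise accordingly.
\end{remark}

\section{Early stopping beyond the worst case}
\label{sec:main}

Our main result holds for each individual noise vector.

\begin{theorem}[Effective noise level]\label{thm:main}
Let $q^\dagger\in\partial R(\wdag)$ and $t\ge1$. Set $\delta_t=|X^T\xi|_{\lambda_t}$ and
$\rho_t=|q^\dagger|_{\lambda_t}$. Then
\begin{align}
\text{for DGD,}\qquad\norm{\what_t-\wdag}&\le\frac{2\sqrt{2t}}{L}\,\delta_t+\frac{L}{\alpha\sqrt t}\,\rho_t,
\label{e:dgd}\\
\text{for ADGD,}\qquad\norm{\what_t-\wdag}&\le\frac{2(t+1)}{L}\,\delta_t+\frac{2L}{\alpha(t+1)}\,\rho_t .
\label{e:adgd}
\end{align}
In particular, both methods satisfy
\begin{equation}\label{e:both}
\norm{\what_t-\wdag}\le\frac{3\delta_t}{\sqrt{\lambda_t}}+\frac{2\sqrt{\lambda_t}\,\rho_t}{\alpha}.
\end{equation}
One always has $\delta_t\le\norm\xi$. Under \eqref{e:sc}, the choice $q^\dagger=-X^Tv^\dagger$ gives
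$\rho_t\le\norm{v^\dagger}$.
\end{theorem}

Neither term in \eqref{e:both} can be reduced by more than a constant factor.

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume \eqref{e:ill} and let $L=\norm X$. For both methods, every $\xi\in\GG$, every $\rho>0$ and every
$t\ge1$,
\[
\sup_R\ \sup_{\wdag\in\mathcal W(R,\rho)}\norm{\what_t-\wdag}\ \ge\
\max\Big\{\frac{\delta_t}{24\sqrt{\lambda_t}},\ \frac{\sqrt{\lambda_t}\,\rho}{3\alpha}\Big\},
\]
where $R$ ranges over the functions \eqref{e:R} with the given $\alpha$.
\end{theorem}

Now let $X$ be Hilbert--Schmidt and let the noise be random, with $\EE\ip\xi v^2\le\sigma^2\norm v^2$ for
all $v$. Then $\EE\delta_t^2\le\sigma^2\mathcal N(\lambda_t)$. For $\wdag\in\mathcal W(R,\rho)$, inequality
\eqref{e:both} gives
\begin{equation}\label{e:mse}
\big(\EE\norm{\what_t-\wdag}^2\big)^{1/2}\le
3\sigma\sqrt{\frac{\mathcal N(\lambda_t)}{\lambda_t}}+\frac{2\rho\sqrt{\lambda_t}}{\alpha}.
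\end{equation}
The next theorem compares early stopping with all estimators, including those that know $R$, $\rho$ and
$\sigma$.

\begin{theorem}[Minimax recovery under white noise]\label{thm:minimax}
Assume \eqref{e:ill}, let $\xi$ be Gaussian white noise of level $\sigma>0$, and let $\rho>0$. Set
\[
\lambda_*=\max_{k\ge1}\min\Big\{s_k^2,\ \frac{\alpha\sigma\sqrt k}{\rho}\Big\},\qquad
\mathcal M=\frac{\rho^2\lambda_*}{\alpha^2},\qquad t_*=\min\{t\ge1:\lambda_t\le\lambda_*\}.
\]
\begin{itemize}
\item[i)] There is a regularizer \eqref{e:R} for which every estimator $\widetilde w$ satisfies
$\sup_{\wdag\in\mathcal W(R,\rho)}\EE\norm{\widetilde w-\wdag}^2\ge\mathcal M/7$.
\item[ii)] Suppose that $\lambda_*<\norm X^2$ and that $\sum_{j\ge k}s_j^2\le Kks_k^2$ for all $k\ge1$. Then,
for every $R$ and every $\wdag\in\mathcal W(R,\rho)$, both methods satisfy
$\EE\norm{\what_{t_*}-\wdag}^2\le520K\mathcal M$.
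\item[iii)] Without the assumptions of ii), let $P$ be the orthogonal projection onto the span of
$\{f_j:s_j^2>\lambda_*\}$, and run either method on $(PX,P\yhat)$ with the same $L$. Then
$\EE\norm{\what_{t_*}-\wdag}^2\le64\mathcal M$ for every $R$ and every $\wdag\in\mathcal W(R,\rho)$.
\end{itemize}
\end{theorem}

These statements are optimal over the whole class of regularizers. If $R$ has a kink at $\wdag$, as
sparsity inducing regularizers do, a further part of the noise is harmless.

\begin{theorem}[Sparsity inducing regularizers]\label{thm:sparse}
Let $N$ be a continuous seminorm on $\HH$ and let $\rho,\epsilon,\eta\ge0$. Suppose that, for all $h\in\HH$,
\begin{align}
N(h)&\le R(\wdag+h)-R(\wdag)+\rho\norm{Xh},\label{e:growth}\\
\ip\zeta h&\le\epsilon\norm{Xh}+\eta N(h).\label{e:split}
\end{align}
Let $\widetilde w_t=\what_t$ for DGD and $\widetilde w_t=\uhat_t$ for ADGD. If $t\ge1$ and $4\eta A_t\le1$,
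then, with $M=\rho+A_t\epsilon$,
\[
\norm{X(\widetilde w_t-\wdag)}\le\frac{10M}{A_t},\qquad
N(\widetilde w_t-\wdag)\le\frac{70M^2}{A_t},\qquad
\norm{\widetilde w_t-\wdag}^2\le\frac{8M^2}{\alpha A_t}.
\]
\end{theorem}

The number $\eta$ limits the running time, but does not appear in the bounds. The last result needs no
regularity of $\wdag$.

\begin{theorem}[Comparison with Tikhonov regularization]\label{thm:tik}
Let $\zeta$ be integrable with mean zero, and let $t\ge1$. Put $(\tau,C_t)=(A_t,\,2+4/t)$ for ADGD and
$(\tau,C_t)=(2A_t,\,4+4/t)$ for DGD. Let $w^\tau$ minimize
$R(w)+\frac\tau2\norm{Xw}^2-\tau\ip{X^T\yhat}{w}$, and let $q=\tau X^T(\yhat-Xw^\tau)\in\partial R(w^\tau)$. Then
\[
\frac\alpha2\EE\norm{\rhat_t-\wdag}^2\le\EE D^{-X^T\vhat_t}(\wdag,\rhat_t)\le
C_t\,\EE\Big[D^q(\wdag,w^\tau)+\frac\tau2\norm{X(w^\tau-\wdag)}^2\Big].
\]
\end{theorem}

\paragraph{Discussion and comparison with related work}
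Under \eqref{e:sc} and $\norm\xi\le\delta\le1$, the bound for ADGD in \cite[Theorem~4.2]{MRVV} is
\[
\norm{\what_t-\wdag}\le\frac{4t}{\norm X}\,\delta+\frac{2\norm X}{\alpha t}\,\norm{v^\dagger}
\qquad(t\ge2).
\]
Inequality \eqref{e:adgd} implies it term by term. Inequality \eqref{e:dgd} improves
\cite[Theorem~4.1]{MRVV} in the same way, up to a factor $\sqrt2$, and needs no averaging. For isotropic
noise in $\RR^n$, the mean square of $\delta_t$ is smaller than that of $\norm\xi$ by the factor
$\mathcal N(\lambda_t)/n$. If nothing is known beyond $\norm\xi\le\delta$ and \eqref{e:sc}, we obtain the
order $\delta^{1/2}$ again, which is optimal in that setting \cite{EHN}.

Jin \cite{Jin22} proved rates under variational source conditions for DGD, also with the discrepancy
principle, and for an accelerated variant. Variable step sizes are treated in \cite{Jin24}, other data
terms in \cite{CGRV}, primal--dual methods in \cite{MBR,MMRV}, and model identification in \cite{GMVL}.
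These results use the size of the noise in the data space. The analysis of repeated random measurements
in \cite{JW} uses the second moment of its norm. None of them applies to white noise.

Weak noise norms and the effective dimension are standard for linear methods \cite{BHMR,BM,CDV,ELN},
including accelerated ones \cite{PR}. For Tikhonov regularization with a convex penalty, large noise was
studied by Burger, Helin and Kekkonen \cite{BHK}. We borrow their idea of approximating $X^T\xi$ from the
range of $X^T$. For mirror descent without acceleration, \cite{VKR,WKR} bound the prediction risk, at an
oracle stopping time that may depend on the noise and on $\wdag$. Our bounds concern the recovery error at
deterministic times. To our knowledge, minimax recovery under white noise was not known for either
iteration with a general strongly convex regularizer.

The closest result to Theorem~\ref{thm:sparse} is that of Osher, Ruan, Xiong, Yao and Yin \cite{ORXYY}.
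They obtain statistical rates and sign consistency for DGD with the elastic net, under an irrepresentable
condition. We do not address sign consistency, but we need only a compatibility condition, and we cover
acceleration and other regularizers. Inequalities such as \eqref{e:growth} come from the theory of linear
rates for sparse Tikhonov regularization \cite{GHS}.

The bracket in Theorem~\ref{thm:tik} is the excess of the Tikhonov functional at $\wdag$ over its minimum.
Its noise-free version is used as a measure of smoothness in \cite{HKM}. It includes a prediction term, so
the theorem does not compare the two errors in norm alone.

\begin{remark}[Unknown regularity]
Suppose that nondecreasing bounds $\bar\delta_t\ge\delta_t$ are known for $1\le t\le T$, and put
$V_t=3\bar\delta_t/\sqrt{\lambda_t}$. Lepskii's rule \cite{Lep} selects the least $\hat t\geq1$ such that
$\norm{\what_{\hat t}-\what_k}\le4V_k$ for all $\hat t\le k\le T$. The second term in \eqref{e:both} is
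nonincreasing in $t$. If it is at most $V_t$ for some $t\le T$, then $\norm{\what_k-\wdag}\le2V_k$ for
$t\le k\le T$. Hence $\hat t\le t$ and $\norm{\what_{\hat t}-\wdag}\le6V_t$. The rule does not use
$q^\dagger$, but it requires all $T$ iterates.
\end{remark}

\paragraph{Sketch of the proof}
The usual analysis of gradient methods tracks the distance from the dual iterate to a fixed dual
solution. The dual iterate accumulates a multiple of the whole vector $\xi$, so this distance brings in
$\norm\xi$. We subtract that multiple. What is left is a noise-free iteration for an objective whose
argument is translated along $\zeta$ as time passes. We compare it with a moving point and pay for the
length of its path, as in Zinkevich's dynamic regret bound \cite{Zin}.

The descent lemma would introduce a term $\norm\zeta^2$ at each step, which is too large in the sparse case.
We use instead the potential associated with the optimized gradient method \cite{KF,PPR}. With it, the
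noise enters each step linearly and only changes the size of the translation. The outcome is
Lemma~\ref{lem:key}. Each upper bound follows by letting the comparison point move along a suitable segment.
The lower bounds use the indicator of a subspace on which the large singular values of $X$ become equal.

\section{Applications}
\label{sec:app}

We consider the three problems studied numerically in \cite{MRVV}, and then regression with random design.

\subsection{Variable selection}
Let $R=\norm\cdot_1+\frac\alpha2\norm\cdot^2$ on $\RR^p$, let the columns of $X$ have norm at most one, and let
$\xi$ have independent centered Gaussian entries of variance $\sigma^2$. Let $S$ be the support of $\wdag$, and
suppose that $\alpha\norm\wdag_\infty\le1/2$. Assume the compatibility condition \cite{vdGB}: for some
$\kappa>0$,
\[
\kappa\norm{h_S}_1\le\sqrt{|S|}\,\norm{Xh}\quad\text{whenever}\quad\norm{h_{S^c}}_1\le4\norm{h_S}_1 .
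\]
For every $h$,
\[
R(\wdag+h)-R(\wdag)\ge\norm{h_{S^c}}_1-\tfrac32\norm{h_S}_1
=\tfrac12\norm h_1+\tfrac12\big(\norm{h_{S^c}}_1-4\norm{h_S}_1\big).
\]
So \eqref{e:growth} holds with $N=\frac12\norm\cdot_1$ and $\rho=2\sqrt{|S|}/\kappa$. With probability at least
$1-2/p$ we have $\norm\zeta_\infty\le2\sigma\sqrt{\log p}$, which gives \eqref{e:split} with $\epsilon=0$ and
$\eta=4\sigma\sqrt{\log p}$. Suppose that $4\eta A_1\le1$, and stop at the last $t$ with $4\eta A_t\le1$. Since
$A_{t+1}\le3A_t$, Theorem~\ref{thm:sparse} yields, for an absolute constant $C$,
\[
\norm{\widetilde w_t-\wdag}_1\le\frac{C\sigma|S|\sqrt{\log p}}{\kappa^2},\qquad
\norm{X(\widetilde w_t-\wdag)}^2\le\frac{C\sigma^2|S|\log p}{\kappa^2}.
\]
These are the usual rates of the Lasso. The stopping time depends on neither $S$ nor $\kappa$. It is of order
$L^2/(\alpha\eta)$ for DGD and $L/\sqrt{\alpha\eta}$ for ADGD.

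\subsection{Matrix completion}
Let $X$ sample $n$ entries of a $d\times d$ matrix $\wdag$ of rank $r$, with the same noise model, and let
$R=\norm\cdot_*+\frac\alpha2\norm\cdot_F^2$. Then DGD is singular value thresholding \cite{CCS}. Let $U$ and $V$
contain the singular vectors of $\wdag$, and let $\mathcal T$ be the tangent space at $\wdag$ to the matrices of
rank $r$. Condition \eqref{e:sc} reads $-X^Tv^\dagger=\alpha\wdag+UV^T+Z$, with $Z\in\mathcal T^\perp$ and
$\norm Z_{\rm op}\le1$. Assume that $\norm Z_{\rm op}\le1/2$. Adding to $Z$ any element of $\mathcal T^\perp$ of
operator norm at most $1/2$ gives another subgradient. Hence \eqref{e:growth} holds with
$N(h)=\frac12\norm{P_{\mathcal T^\perp}h}_*$ and $\rho=\norm{v^\dagger}$.

Let $\Pi$ be the orthogonal projection onto $X\mathcal T$, a space of dimension at most $2rd$. Since
$X^T(I-\Pi)\xi\in\mathcal T^\perp$, condition \eqref{e:split} holds whenever $\epsilon\ge\norm{\Pi\xi}$ and
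$\eta\ge2\norm{X^T(I-\Pi)\xi}_{\rm op}$. By independence and Jensen's inequality,
$\EE\norm{X^T(I-\Pi)\xi}_{\rm op}\le\omega:=\EE\norm{X^T\xi}_{\rm op}$. By Markov's inequality, with probability at
least $3/4$, Theorem~\ref{thm:sparse} applies with $\epsilon=4\sigma\sqrt{rd}$ to all $t\geq 1$ with
$A_t\le1/(64\omega)$. In this range the noise level $\sigma\sqrt n$ of \cite{MRVV} is replaced by a multiple of
$\sigma\sqrt{rd}$.

\subsection{Image deblurring}
Let $X$ be a compact blurring operator on $L^2$, let the noise be white, and let $F$ be, for instance, the
total variation. Fix $\alpha$ and $\rho$, and let $\sigma\to0$. If $s_j\asymp j^{-\beta}$ with $\beta>1/2$, then
Theorem~\ref{thm:minimax}~ii) applies. On $\mathcal W(R,\rho)$, ADGD has mean squared error
\[
O\big(\sigma^{4\beta/(4\beta+1)}\big)\quad\text{after}\quad
O\big(\sigma^{-2\beta/(4\beta+1)}\big)\text{ iterations}.
\]
If $s_j\asymp e^{-cj}$, it has mean squared error $O(\sigma\sqrt{\log(1/\sigma)})$. By part i), the logarithm
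cannot be removed uniformly over regularizers. For $F=0$, by contrast, spectral truncation has risk at most
$\min_k\{\rho^2s_{k+1}^2/\alpha^2+\sigma^2\sum_{j\le k}s_j^{-2}\}=O(\sigma)$.

\subsection{Regression with random design}
Let $(x_i,y_i)$, $1\le i\le n$, be independent and identically distributed, with $x_i$ in a separable $\HH$ and
$\norm{x_i}\le1$. Suppose that, given $x_i$, the response $y_i$ has mean $\ip{x_i}\wdag$ and variance at most
$\sigma^2$. Let $\Sigma=\EE\,x_1\otimes x_1$, and assume that $\Sigma^{\nu/2}b\in\partial R(\wdag)$ for some
$b\in\HH$ and $0<\nu\le1$. Take $Xw=n^{-1/2}(\ip{x_i}w)_i$, $\yhat=n^{-1/2}(y_i)_i$ and $L=1$.

Write $\lambda=\lambda_t$, $\Gamma=(\Sigma+\lambda I)^{-1}$, $\widehat\Gamma=(X^TX+\lambda I)^{-1}$ and
$\Delta=X^TX-\Sigma$. We have
$\widehat\Gamma=\Gamma-\Gamma\Delta\Gamma+\Gamma\Delta\widehat\Gamma\Delta\Gamma$, with $\EE\Delta=0$ and
$\EE\Delta^2\preceq\Sigma/n$. Therefore
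\[
\Gamma\preceq\EE\widehat\Gamma\preceq\big(1+(n\lambda)^{-1}\big)\Gamma .
\]
The left inequality gives
$\EE\delta_t^2\le\frac{\sigma^2}n\EE\tr(I-\lambda\widehat\Gamma)\le\frac{\sigma^2}n\tr(\Sigma\Gamma)$. The right one
gives $\lambda\EE\rho_t^2\le(1+(n\lambda)^{-1})\lambda^\nu\norm b^2$. By \eqref{e:both},
\[
\EE\norm{\what_t-\wdag}^2\le\frac{18\sigma^2\tr(\Sigma\Gamma)}{n\lambda}
+\frac{8\norm b^2}{\alpha^2}\Big(1+\frac1{n\lambda}\Big)\lambda^\nu .
\]
If the eigenvalues of $\Sigma$ are $O(j^{-1/\beta})$ with $0<\beta<1$, then $\tr(\Sigma\Gamma)=O(\lambda^{-\beta})$.
Stopping at $\lambda_t\asymp n^{-1/(1+\nu+\beta)}$ gives the rate $n^{-\nu/(1+\nu+\beta)}$ for every strongly convex
$R$. For $F=0$ this is the known minimax rate \cite{BM}.

\begin{thebibliography}{99}\small
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse
problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
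\bibitem{BHMR} N. Bissantz, T. Hohage, A. Munk and F. Ruymgaart. Convergence rates of general regularization
methods for statistical inverse problems and applications. \emph{SIAM J. Numer. Anal.} 45, 2007.
\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning
problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{BHK} M. Burger, T. Helin and H. Kekkonen. Large noise in variational regularization. arXiv:1602.00520.
\bibitem{CCS} J.-F. Cai, E. Cand\`es and Z. Shen. A singular value thresholding algorithm for matrix completion.
\emph{SIAM J. Optim.} 20, 2010.
\bibitem{CGRV} L. Calatroni, G. Garrigos, L. Rosasco and S. Villa. Accelerated iterative regularization via dual
diagonal descent. arXiv:1912.12153.
\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm.
\emph{Found. Comput. Math.} 7, 2007.
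\bibitem{ELN} P. Eggermont, V. LaRiccia and M. Z. Nashed. On weakly bounded noise in ill-posed problems.
\emph{Inverse Problems} 25, 2009.
\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{GMVL} J. Gao, C. Molinari, S. Villa and J. Liang. Model consistency of the iterative regularization of
dual ascent for low-complexity regularization. arXiv:2504.11254.
\bibitem{vdGB} S. van de Geer and P. B\"uhlmann. On the conditions used to prove oracle results for the Lasso.
\emph{Electron. J. Stat.} 3, 2009.
\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer. Sparse regularization with $\ell^q$ penalty term.
\emph{Inverse Problems} 24, 2008.
\bibitem{HKM} B. Hofmann, S. Kindermann and P. Math\'e. Penalty-based smoothness conditions in convex variational
regularization. arXiv:1805.01320.
\bibitem{Jin22} Q. Jin. Convergence rates of a dual gradient method for constrained linear ill-posed problems.
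\emph{Numer. Math.} 151, 2022.
\bibitem{Jin24} Q. Jin. Convergence rates of Landweber-type methods for inverse problems in Banach spaces.
arXiv:2411.09113.
\bibitem{JW} Q. Jin and W. Wang. Dual gradient method for ill-posed problems using multiple repeated measurement
data. arXiv:2211.14454.
\bibitem{KF} D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization.
\emph{Math. Program.} 159, 2016.
\bibitem{Lep} O. Lepskii. On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 1990.
\bibitem{MRVV} S. Matet, L. Rosasco, S. Villa and B. C. V\~u. Don't relax: early stopping for convex
regularization. arXiv:1707.05422.
\bibitem{MBR} D.-E. Mirciu, M. Benning and E. Resmerita. Primal-dual methods and acceleration for Morozov and
equality constrained regularization. arXiv:2608.27106.
\bibitem{MMRV} C. Molinari, M. Massias, L. Rosasco and S. Villa. Iterative regularization for low complexity
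regularizers. arXiv:2202.00420.
\bibitem{Nes} Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{ORXYY} S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions.
\emph{Appl. Comput. Harmon. Anal.} 41, 2016.
\bibitem{PR} N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces.
\emph{NeurIPS}, 2019.
\bibitem{PPR} C. Park, J. Park and E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods.
\emph{Appl. Math. Optim.} 88, 2023.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VKR} T. Va\v{s}kevi\v{c}ius, V. Kanade and P. Rebeschini. The statistical complexity of early-stopped
mirror descent. \emph{NeurIPS}, 2020.
\bibitem{WKR} T. Wegel, G. Kur and P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear
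regression. arXiv:2503.03426.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent.
\emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{A common form of the algorithms}
Define
\[
h_t=\rhat_t-\wdag,\quad g_t=Xh_t,\quad G_t=\sum_{k=0}^ta_kg_k,\quad
m_t=\sum_{k=0}^ta_k(X\rhat_k-\yhat),\quad\pi_t=-X^T\vhat_t .
\]
Unless otherwise stated, quantities with index $-1$ are zero. Note that $G_t=A_tX(\uhat_t-\wdag)$ and
$-X^Tm_t=A_t\zeta-X^TG_t$.

For DGD, $\vhat_{t+1}=\zhat_t=m_t$. For ADGD,
\[
m_t=\theta_t\zhat_t-(\theta_t-1)\zhat_{t-1},\qquad
\theta_{t+1}\vhat_{t+1}=(\theta_{t+1}-1)\zhat_t+m_t .
\]
Indeed, the first identity holds for $t=0$. It implies the second by the definition of $\vhat_{t+1}$, and the
second gives the first at $t+1$ by the definition of $\zhat_{t+1}$. Consequently,
\begin{equation}\label{e:comb}
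A_t\vhat_t=A_{t-1}\zhat_{t-1}+a_tm_{t-1}\ \text{ for both methods},\qquad
A_t\zhat_t=\sum_{k=0}^ta_km_k\ \text{ for ADGD}.
\end{equation}
We apply $-X^T$ to the first equation, use $-X^T\zhat_t=\pi_t+\gamma(\zeta-X^Tg_t)$, and collect the multiples of
$\zeta$:
\begin{equation}\label{e:rec}
A_t\pi_t=A_{t-1}(\pi_{t-1}-\gamma X^Tg_{t-1})+a_t(B_t\zeta-X^TG_{t-1}),\qquad
B_t=A_{t-1}\Big(1+\frac\gamma{a_t}\Big).
\end{equation}
Explicitly, $B_t=2\gamma t$ for DGD and $B_t=A_t-\gamma$ for ADGD. In both cases $(B_t)$ increases from $B_0=0$,
and we have $B_t\le2A_t$ and $a_t^2\le\gamma A_t$.

For $q\in\HH$, let
\[
\Phi(q)=\max_w\{R(\wdag)-R(w)+\ip q{w-\wdag}\},\qquad
\ell_t(q)=R(\wdag)-R(\rhat_t)+\ip q{h_t}.
\]
The maximum is attained at $w(q)=\prox_{\alpha^{-1}F}(\alpha^{-1}q)$, the unique point with
$q\in\partial R(w(q))$. Thus $\Phi(q)=D^q(\wdag,w(q))$, $w(\pi_t)=\rhat_t$ and $\ell_t(\pi_t)=\Phi(\pi_t)$. Up to an
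affine term, $\Phi$ is the conjugate of $R$. It is therefore convex, and its gradient $w(q)-\wdag$ is
$\alpha^{-1}$-Lipschitz. Strong concavity of the maximized function gives
\begin{equation}\label{e:phi}
\Phi(q)\ge\frac\alpha2\norm{w(q)-\wdag}^2,\qquad
\Phi(q)\ge\ell_t(q)+\frac\alpha2\norm{w(q)-\rhat_t}^2 .
\end{equation}
At any $q^\dagger\in\partial R(\wdag)$ both $\Phi$ and its gradient vanish, so
\begin{equation}\label{e:phiup}
\Phi(q)\le\frac1{2\alpha}\norm{q-q^\dagger}^2 .
\end{equation}

\subsection{Proofs and auxiliary results}
All the upper bounds rest on the following lemma.

\begin{lemma}\label{lem:key}
Let $t\ge0$ and $c_0,\ldots,c_t\in\GG$. Put $q_k=B_k\zeta-X^Tc_k$ and
\[
Q=\Big(\norm{c_0}^2+2\sum_{k=0}^ta_k\Phi(q_k)\Big)^{1/2}+\sum_{k=1}^t\norm{c_k-c_{k-1}} .
\]
Then, for both methods, each of the following quantities is at most $Q^2$:
\[
2A_{t-1}\Phi(\pi_t),\qquad\max_{0\le k\le t}\norm{G_k-c_k}^2,\qquad
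\gamma\sum_{k=0}^tA_{k-1}\norm{g_k}^2,\qquad2\sum_{k=0}^ta_k\big(\Phi(q_k)-\ell_k(q_k)\big).
\]
\end{lemma}

\begin{proof}
We have $\alpha\norm h^2\ge\gamma\norm{Xh}^2$ for every $h$. By the first inequality in \eqref{e:phi},
\[
E_k:=A_k\big(2\Phi(\pi_k)-\gamma\norm{g_k}^2\big)\ge0 .
\]
For $k\ge1$, the second inequality in \eqref{e:phi} gives
\begin{align*}
2\ell_k(\pi_{k-1}-\gamma X^Tg_{k-1})
&\le2\Phi(\pi_{k-1})-\gamma\norm{g_k-g_{k-1}}^2-2\gamma\ip{g_{k-1}}{g_k}\\
&=2\Phi(\pi_{k-1})-\gamma\norm{g_{k-1}}^2-\gamma\norm{g_k}^2 .
\end{align*}
Since $G_k=G_{k-1}+a_kg_k$, we also have, for $k\ge0$,
\begin{align*}
2a_k\ell_k(B_k\zeta-X^TG_{k-1})&=2a_k\ell_k(q_k)-2a_k\ip{g_k}{G_{k-1}-c_k}\\
&=2a_k\ell_k(q_k)+\norm{G_{k-1}-c_k}^2-\norm{G_k-c_k}^2+a_k^2\norm{g_k}^2 .
\end{align*}
Equation \eqref{e:rec} expresses $\pi_k$ as a convex combination of the two points at which we have just
evaluated the affine function $\ell_k$. Using $\ell_k(\pi_k)=\Phi(\pi_k)$ and $a_k^2\le\gamma A_k$, we obtain, for
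$k\ge0$,
\begin{equation}\label{e:step}
E_k+\gamma A_{k-1}\norm{g_k}^2+\norm{G_k-c_k}^2\le E_{k-1}+\norm{G_{k-1}-c_k}^2+2a_k\ell_k(q_k).
\end{equation}
Set $c_{-1}=c_0$ and, for $k\ge-1$,
\[
S_k=E_k+\norm{G_k-c_k}^2+\sum_{j=0}^k\Big[\gamma A_{j-1}\norm{g_j}^2+2a_j\big(\Phi(q_j)-\ell_j(q_j)\big)\Big].
\]
All its terms are nonnegative, and $S_{-1}=\norm{c_0}^2$. In particular
$\norm{G_{k-1}-c_{k-1}}\le\sqrt{S_{k-1}}$. Hence \eqref{e:step} implies
\begin{align*}
S_k&\le S_{k-1}-\norm{G_{k-1}-c_{k-1}}^2+\norm{G_{k-1}-c_k}^2+2a_k\Phi(q_k)\\
&\le\big(\sqrt{S_{k-1}}+\norm{c_k-c_{k-1}}\big)^2+2a_k\Phi(q_k).
\end{align*}
For nonnegative numbers, $(\sqrt x+d)^2+e\le(\sqrt{x+e}+d)^2$. Induction therefore gives $S_k\le Q^2$ for all
$k\le t$, which bounds the last three quantities. For the first, since $E_t\ge0$,
\[
S_t\ge\frac{A_{t-1}}{A_t}E_t+\gamma A_{t-1}\norm{g_t}^2=2A_{t-1}\Phi(\pi_t).\qedhere
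\]
\end{proof}

The next lemma provides the regularizers used in the lower bounds.

\begin{lemma}\label{lem:flat}
Assume \eqref{e:ill}. Let $m\le\rank X$ be a positive integer and let $0<\varepsilon<\mu$. There are orthonormal
vectors $b_1,\ldots,b_m\in\HH$ whose images under $X$ are mutually orthogonal and satisfy
\[
\norm{Xb_j}=\min\{s_j,\mu\},\qquad\norm{Xb_j-\min\{s_j,\mu\}f_j}\le2\varepsilon .
\]
Let $F$ be the indicator function of their span $V$. Then $\mathcal W(R,\rho)$ contains every $w$ in the span of
$\{b_j:s_j\ge\mu\}$ with $\norm w\le\rho\mu/\alpha$.
\end{lemma}

\begin{proof}
Choose orthonormal eigenvectors $n_1,\ldots,n_m$ of $X^TX$, orthogonal to $e_1,\ldots,e_m$, with
$\norm{Xn_j}\le\varepsilon$. If $\dim\ker X\ge m$, take them in the kernel. Otherwise \eqref{e:ill} forces $X$ to
have infinite rank, and we take singular vectors of large index. The vectors $Xe_j$ and $Xn_j$, $j\le m$, are all
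mutually orthogonal.

Put $b_j=\cos\vartheta_j\,e_j+\sin\vartheta_j\,n_j$. If $s_j\le\mu$, take $\vartheta_j=0$. Otherwise choose
$\vartheta_j\in[0,\pi/2]$ by continuity so that $\norm{Xb_j}=\mu$. Then $|s_j\cos\vartheta_j-\mu|\le\varepsilon$, and
the displayed properties follow.

For $w$ as in the statement, let $v=-\alpha\mu^{-2}Xw$. Then $\norm v=\alpha\norm w/\mu\le\rho$ and
$-P_VX^Tv=\alpha w$. Since $\partial R(w)=\alpha w+V^\perp$, this is \eqref{e:sc}.
\end{proof}

We can now prove the results of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\lambda_t$. By \eqref{e:norm} there are decompositions $q^\dagger=-X^Tc+q'$ and
$\zeta=X^T\xi'+\zeta'$ with
\[
\norm c^2+\lambda^{-1}\norm{q'}^2=\rho_t^2,\qquad\norm{\xi'}^2+\lambda^{-1}\norm{\zeta'}^2=\delta_t^2 .
\]
Apply Lemma~\ref{lem:key} with $c_k=c+B_k\xi'$, so that $q_k-q^\dagger=B_k\zeta'-q'$. From \eqref{e:phiup} and
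$A_t\le\alpha/\lambda$,
\begin{align*}
Q&\le\Big(\norm c^2+\lambda^{-1}(\norm{q'}+B_t\norm{\zeta'})^2\Big)^{1/2}+B_t\norm{\xi'}\\
&\le\rho_t+B_t\big(\lambda^{-1/2}\norm{\zeta'}+\norm{\xi'}\big)\le\rho_t+\sqrt2B_t\delta_t .
\end{align*}
With $d=(2\Phi(\pi_t)/\alpha)^{1/2}$, it follows that
\begin{equation}\label{e:r}
\norm{h_t}\le d\le\frac{\rho_t+\sqrt2B_t\delta_t}{\sqrt{\alpha A_{t-1}}}.
\end{equation}
For DGD we have $\what_t=\rhat_t$, $A_{t-1}=\gamma t$ and $B_t=2\gamma t$, so this is \eqref{e:dgd}.

For ADGD,
\[
\sqrt{\alpha A_{t-1}}=\frac{\alpha\theta_{t-1}}L\ge\frac{\alpha(t+1)}{2L},\qquad
\frac{B_t}{\sqrt{\alpha A_{t-1}}}=\frac{\theta_{t-1}(1+\theta_t^{-1})}L\le\frac{t+1}L .
\]
It remains to pass from $\rhat_t$ to $\what_t=w(q)$, where $q=\pi_t+\gamma(\zeta-X^TXh_t)$. The gradient of $\Phi$
is $\alpha^{-1}$-Lipschitz and equals $h_t$ at $\pi_t$. Hence
\begin{align*}
\norm{\what_t-\wdag}^2\le\frac2\alpha\Phi(q)
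&\le d^2-\norm{h_t}^2+\norm{h_t+\alpha^{-1}(q-\pi_t)}^2\\
&=d^2-\norm{h_t}^2+\norm{(I-L^{-2}X^TX)h_t+L^{-2}\zeta}^2\le\big(d+L^{-2}\norm\zeta\big)^2 .
\end{align*}
Moreover $\norm\zeta\le(L^2+\lambda)^{1/2}\delta_t\le\frac{\sqrt5}2L\delta_t$. Since
$\sqrt2(t+1)+\frac{\sqrt5}2\le2(t+1)$ for $t\ge1$, inequality \eqref{e:adgd} follows from \eqref{e:r}. The
remaining claims follow from the definition of $\lambda_t$ and from \eqref{e:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\lambda=\lambda_t$ and apply Lemma~\ref{lem:flat} with $\mu=\sqrt\lambda/2\le s_1$. Put $Y=XP_V$, so that
$\norm Y\le\mu$. The proximity operator is $P_V$, so $\what_t=T\yhat$ for a linear map $T$.

By \eqref{e:comb}, each of $\rhat_0,\ldots,\rhat_t,\what_t$ has the form
\[
\sum_{j=0}^t\omega_j\,(Y^T\yhat-Y^TY\rhat_j),\qquad\omega_j\ge0,\qquad
\sum_j\omega_j\le\frac{A_t}\alpha\le\frac1\lambda .
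\]
Thus $H=\max_{j\le t}\norm{\rhat_j}$ satisfies $\lambda H\le\norm{Y^T\yhat}+\lambda H/4$, which gives
$\norm{Y^TY\rhat_j}\le\lambda H/4\le\norm{Y^T\yhat}/3$. For $\what_t$, the sum of the weights is
$t/L^2\ge1/(2\lambda)$ in the case of DGD. In the case of ADGD it is
$(\alpha A_t)^{-1}\sum_{k\le t}a_kA_k\ge A_t/(2\alpha)\ge1/(8\lambda)$. For every $\yhat\in\GG$, therefore,
\begin{equation}\label{e:T}
\frac{\norm{Y^T\yhat}}{12\lambda}\le\norm{T\yhat}\le\frac{4\norm{Y^T\yhat}}{3\lambda}.
\end{equation}

Let $w=\rho\mu\alpha^{-1}b_1$. Both $w$ and $-w$ belong to $\mathcal W(R,\rho)$. For $\wdag=\pm w$ the error is
$T\xi\pm(TXw-w)$. For one of the two signs its norm is at least $\max\{\norm{T\xi},\norm{TXw-w}\}$. By
\eqref{e:T}, $\norm{TXw}\le\norm w/3$, so
\[
\norm{TXw-w}\ge\frac23\norm w=\frac{\rho\sqrt\lambda}{3\alpha}.
\]
Finally, let $\varepsilon\to0$ and then let $m$ increase to $\rank X$. Then
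\[
\norm{Y^T\xi}^2=\sum_{j\le m}\ip\xi{Xb_j}^2\longrightarrow
\sum_j\min\Big\{s_j^2,\frac\lambda4\Big\}\ip\xi{f_j}^2
\ge\frac\lambda4\sum_j\frac{s_j^2\ip\xi{f_j}^2}{s_j^2+\lambda}=\frac\lambda4\delta_t^2 .
\]
The left inequality in \eqref{e:T} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
i): We use Assouad's hypercube argument \cite{Tsy}. Let $k$ attain the maximum defining $\lambda_*$, and apply
Lemma~\ref{lem:flat} with $m=k$ and $\mu=\sqrt{\lambda_*}\le s_k$. Put $d=\rho\mu/(\alpha\sqrt k)$ and draw
$\wdag=d\sum_{j\le k}\chi_jb_j$ with independent uniform signs $\chi_j$. This vector belongs to
$\mathcal W(R,\rho)$.

The statistics $\ip\yhat{Xb_j}/\mu=\chi_j\mu d+\sigma Z_j$ are sufficient, and the $Z_j$ are independent standard
normal variables. Moreover $\mu d=\rho\lambda_*/(\alpha\sqrt k)\le\sigma$. Any guess of $\chi_j$ is therefore wrong
with probability at least $\mathbb P(Z_1>1)>1/7$. This applies to the sign of $\ip{\widetilde w}{b_j}$, and a wrong
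sign contributes at least $d^2$ to the squared error. The average risk is thus at least $kd^2/7=\mathcal M/7$.

For the upper bounds, let $k_*$ be the number of indices $j$ with $s_j^2>\lambda_*$, and write $t=t_*$. Then
\begin{equation}\label{e:star}
\sigma\sqrt{k_*}\le\rho\lambda_*/\alpha,\qquad\lambda_*/4\le\lambda_t\le\lambda_* .
\end{equation}
The first inequality is trivial if $k_*=0$. Otherwise it follows from the definition of $\lambda_*$, because
$s_{k_*}^2>\lambda_*$. The second holds because $\lambda_{t-1}\ge\lambda_*$ and $\lambda_t\ge\lambda_{t-1}/4$.

ii): Here $k_*\ge1$, $K\ge1$, and $X$ is Hilbert--Schmidt. We have
\[
\mathcal N(\lambda_*)\le k_*+\lambda_*^{-1}\sum_{j>k_*}s_j^2\le k_*+K(k_*+1)\le3Kk_* .
\]
Also $\mathcal N(\lambda_t)/\lambda_t\le16\,\mathcal N(\lambda_*)/\lambda_*$. By \eqref{e:mse} and \eqref{e:star}, the
risk is at most $(12\sqrt{3K}+2)^2\mathcal M\le520K\mathcal M$.

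iii): Apply Theorem~\ref{thm:main} to the operator $PX$, the noise $P\xi$ and the subgradient
$q^\dagger=-X^Tv^\dagger$. Then $\EE\delta_t^2\le\EE\norm{P\xi}^2=\sigma^2k_*$, and
\[
\lambda_t\rho_t^2=\sum_{j\le k_*}\frac{\lambda_ts_j^2}{s_j^2+\lambda_t}\ip{v^\dagger}{f_j}^2
+\sum_{j>k_*}s_j^2\ip{v^\dagger}{f_j}^2\le\lambda_*\rho^2 .
\]
By \eqref{e:both} and \eqref{e:star}, the risk is at most $(6+2)^2\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Condition \eqref{e:split} says that $\zeta$ is a subgradient at $0$ of $\epsilon\norm{X\cdot}+\eta N$. By the sum
rule, $\zeta=X^T\xi'+\eta f$ with $\norm{\xi'}\le\epsilon$ and $\ip f\cdot\le N$. By \eqref{e:growth}, for
$i\in\{0,1\}$, the point $h=0$ minimizes $R(\wdag+h)+\rho\norm{Xh}-i\ip fh$. The sum rule again gives vectors $c^i$
with
\[
\norm{c^i}\le\rho,\qquad q^i:=if-X^Tc^i\in\partial R(\wdag).
\]
For $k\le t$ let $\beta_k=\eta B_k\in[0,1/2]$, and apply Lemma~\ref{lem:key} with
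\[
c_k=(1-\beta_k)c^0+\beta_kc^1+B_k\xi' .
\]
Then $q_k=(1-\beta_k)q^0+\beta_kq^1\in\partial R(\wdag)$, so $\Phi(q_k)=0$ and $Q\le2\rho+B_t\epsilon\le2M$. Since also
$\norm{c_k}\le2M$, we obtain
\begin{equation}\label{e:G}
\norm{G_k}\le4M\quad(k\le t),\qquad\gamma\sum_{k=0}^tA_{k-1}\norm{g_k}^2\le4M^2,\qquad
\alpha A_{t-1}\norm{h_t}^2\le4M^2 .
\end{equation}

\emph{The averaged iterate.} Let $h=\uhat_t-\wdag$. Then $\norm{Xh}=\norm{G_t}/A_t\le4M/A_t$. We have
$\ell_k(q^i)\le\Phi(q^i)=0$, and hence $-2\ell_k(q_k)\ge-\ell_k(q^0)$. By convexity of $R$ and the last bound of
Lemma~\ref{lem:key},
\[
R(\uhat_t)-R(\wdag)+\ip{c^0}{Xh}\le-\frac1{A_t}\sum_{k=0}^ta_k\ell_k(q^0)\le\frac{4M^2}{A_t}.
\]
The left side is at least $\frac\alpha2\norm h^2$, which gives the bound on $\norm h$. By \eqref{e:growth} it is
also at least $N(h)-2\rho\norm{Xh}$. Thus $N(h)\le12M^2/A_t$.

\emph{The last iterate of DGD.} The bound on $\norm{h_t}$ follows from \eqref{e:G} and $A_{t-1}\ge A_t/2$. For
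$k\le t$ we have $\pi_k=A_{k-1}\zeta-X^TG_{k-1}\in\partial R(\rhat_k)$. By \eqref{e:growth}, \eqref{e:split} and
\eqref{e:G},
\[
N(h_k)\le\ip{\pi_k}{h_k}+\rho\norm{g_k}\le\tfrac14N(h_k)+5M\norm{g_k}.
\]
Applying \eqref{e:split} to $\pm h_k$, we deduce
\begin{equation}\label{e:cone}
N(h_k)\le7M\norm{g_k},\qquad|\ip\zeta{h_k}|\le d\norm{g_k},\qquad\text{where }d=3M/A_t .
\end{equation}
The sequence $J_k=\norm{g_k}^2-2\ip\zeta{h_k}$ is nonincreasing. Indeed,
$\pi_{k+1}-\pi_k=\gamma(\zeta-X^Tg_k)$, and $\partial R$ is $\alpha$-strongly monotone, so
\[
J_{k+1}-J_k=\norm{g_{k+1}-g_k}^2-\frac2\gamma\ip{\pi_{k+1}-\pi_k}{h_{k+1}-h_k}
\le-L^2\norm{h_{k+1}-h_k}^2 .
\]
With \eqref{e:cone}, this gives $(\norm{g_t}-d)^2\le(\norm{g_k}+d)^2$, and so $\norm{g_t}\le\norm{g_k}+2d$, for every
$k\le t$. Since $\gamma\sum_{k\le t}A_{k-1}=\gamma^2t(t+1)/2\ge A_t^2/4$, the middle bound in \eqref{e:G} provides a
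$k\le t$ with $\norm{g_k}\le4M/A_t$. Hence $\norm{g_t}\le10M/A_t$, and \eqref{e:cone} gives $N(h_t)\le70M^2/A_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tik}]
Let $c=\tau X(w^\tau-\wdag)$, so that $q=\tau\zeta-X^Tc$. The bracket in the statement equals
$\mathcal E=\Phi(q)+\norm c^2/(2\tau)$. We may assume that $\EE\mathcal E<\infty$. Let $\bar c=\EE c$, and note that
$\EE q=-X^T\bar c$.

For $k\le t$ put $\beta_k=B_k/\tau\in[0,1]$, and apply Lemma~\ref{lem:key} with $c_k=(1-\beta_k)\bar c+\beta_kc$.
Then $q_k=(1-\beta_k)\EE q+\beta_kq$. By convexity and Jensen's inequality, $\EE\Phi(q_k)\le\EE\Phi(q)$. Since
$A_t\le\tau$,
\[
2A_{t-1}\EE\Phi(\pi_t)\le\EE Q^2\le2\norm{\bar c}^2+4A_t\EE\Phi(q)+2\EE\norm{c-\bar c}^2\le4\tau\,\EE\mathcal E .
\]
For DGD, $2\tau/A_{t-1}=4+4/t$. For ADGD, $2\tau/A_{t-1}=2/(1-\theta_t^{-1})\le2+4/t$. As
$\Phi(\pi_t)=D^{-X^T\vhat_t}(\wdag,\rhat_t)$, the theorem follows.
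\end{proof}

\end{document}
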